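# The Worst-Case Exponential Rate of the Bayes Factor in Mean-Reverting Stochastic Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Available theorems on exponential convergence of Bayes factors in stochastic differential equations (SDE's) restrict the prior of the false model, through a sieve or a condition on its predictive distributions. We ask what holds for every prior, including priors on unobserved time-dependent covariates.

We observe $n$ independent SDE's in $\mathbb R^d$, with identity diffusion matrix, on $[0,T]$. The true drifts are Lipschitz and contracting on average over time. The competing drifts differ from them by functions in a fixed smoothness class: two bounded derivatives in the state, and Hölder order $H\in(1/2,1]$ in time. Suppose that all competitors have Kullback–Leibler rate at least $\delta\in(0,1]$, and that $\delta T$ exceeds a constant. We prove that for every prior the Bayes factor decays at least as fast as
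$$\exp(-\kappa\,\delta^{p}\,nT),\qquad p=\frac{4H+1}{2H-1}.$$
For fixed $\delta$ this holds almost surely, even for a single SDE.

For every such true drift with three bounded state derivatives, the power $p$ cannot be lowered. Thus for Lipschitz covariates the worst-case rate is of order $\delta^5$ as $\delta\to0$. For these true drifts we also find the minimax Kullback–Leibler separation for goodness of fit. It is $(nT)^{-1/p}+T^{-1}$ in every dimension.

## 1 Introduction

Time-dependent covariates are a natural part of SDE models for repeated measurements. Maitra and Bhattacharya (2015a, b) model the $i$-th of $n$ individuals by
$$dX_i(t)=\phi_{i,\xi}(t)\,b_\beta(t,X_i(t))\,dt+\sigma(t,X_i(t))\,dW_i(t),\qquad 0\le t\le T,\tag{1.1}$$
where $\phi_{i,\xi}$ is a regression on covariates. They select the covariates and the function $b_\beta$ by Bayes factors. Their central question is how fast the Bayes factor $I_{n,T}$ of a false model against the truth tends to zero.

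Maitra and Bhattacharya (2015b) obtain $(nT)^{-1}\log I_{n,T}\to-\delta$, where $\delta$ is the least Kullback–Leibler rate in the false model. They assume that $b_\beta^2/\sigma^2$ is asymptotically free of the state. They also assume the $Q^*$ property, adapted from the iid theory (see Walker, Damien and Lenk, 2004). This says that averaging over the posterior brings the false model no closer to the truth than its best member. For one SDE their convergence is in mean, and their almost sure limit takes $n\to\infty$ before $T\to\infty$.

Chatterjee, Maitra and Bhattacharya (2017) deduce the almost sure limit $-\delta$ for general dependent data from Shalizi (2009). This requires uniform convergence of the normalized log-likelihood on a sieve. The posterior contraction theory of van der Meulen, van der Vaart and van Zanten (2006) uses entropy bounds for a similar purpose.

Such conditions fail once the false model may contain unobserved covariates, or a number of covariates proportional to $T$. The drift then has new free parameters in every unit of time, and cannot be estimated consistently. The average of many false models may be much closer to the truth than any one of them. Even for iid data, priors without a complexity restriction can cause inconsistency (Barron, Schervish and Wasserman, 1999). So it is unclear whether $\delta>0$ implies any decay of the Bayes factor.

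In this article we settle this question, and find the order of the rate, under the following conditions. The diffusion matrix is the identity, the true drift is contracting on average, and the competing drifts are smooth in the state and $H$-Hölder in time. For $1/2<H\le1$, put $p=(4H+1)/(2H-1)$.

1. For every prior, the exponential rate is at least $\kappa\delta^p$, provided $\delta\le 1$ and $\delta T$ is large enough. The bound is non-asymptotic and holds for all $n\ge1$ (Theorem 5).
2. If the true drift has three bounded state derivatives and $\delta$ is small, some prior has rate at most $C\delta^p$. For $H<1/2$ the Bayes factor may even tend to one (Theorem 6).
3. For such true drifts, the smallest detectable Kullback–Leibler rate is of order $(nT)^{-1/p}+T^{-1}$ (Corollary 8).

The third statement is a minimax goodness-of-fit theorem. The theory known to us for ergodic diffusions concerns time-homogeneous alternatives (Dachian and Kutoyants, 2008; Brutsche and Rohde, 2024). For alternatives depending on time alone, the white noise theory (Ingster and Suslina, 2003) gives the separation $T^{-2H/(4H+1)}$ after rescaling time. Dependence on both time and state changes this to $T^{-(2H-1)/(4H+1)}$. We have not found this rate, or its independence of the dimension, in the literature on diffusions.

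Our proofs use several known ideas. The passage from tests to Bayes factors is that of Schwartz (1965). Integration by parts along shifts that vanish at both ends of an interval comes from the theory of reciprocal processes (Roelly and Thieullen, 2005). The process $A$ of Section 4 encodes the invariants of Clark (1991). Products of scores at independent observations underlie kernel Stein tests (Chwialkowski, Strathmann and Gretton, 2016; Liu, Lee and Jordan, 2016). Here disjoint pieces of one path take the place of independent observations. We pass from second moments to exponential bounds as in Catoni (2012). The least favourable priors come from conditioning a diffusion on noisy measurements of itself (see Mitter and Newton, 2003).

Section 2 formalizes the problem, and Section 3 gives the assumptions. Section 4 constructs the statistic for an individual SDE, and Section 5 illustrates it. Section 6 contains the main theorems, and Section 7 concludes. All proofs are in the supplement.

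## 2 Formalization of the model selection problem

Let $n$ and $T$ be positive integers. For $i=1,\dots,n$, the true and the competing models are
$$dX_i(t)=b_i(t,X_i(t))\,dt+dW_i(t),\tag{2.1}$$
$$dX_i(t)=c_i(t,X_i(t))\,dt+dW_i(t),\qquad c_i=b_i+f_i.\tag{2.2}$$
Here $X_i(0)=x^i\in\mathbb R^d$, and the $W_i$ are independent standard Wiener processes. We denote the two laws by $P_0$ and $P_c$. A known constant invertible diffusion matrix is reduced to the identity by a linear map. A known smooth positive scalar coefficient is reduced to one by the Lamperti transform. Our assumptions then refer to the transformed equation.

### 2.1 Time-dependent covariates and random effects

A prior on regression coefficients, on state functions, or on the paths of unobserved exogenous covariates induces a law $\pi$ for $c=(c_1,\dots,c_n)$. The Bayes factor depends only on this law, so we call $\pi$ the prior. It may be any Borel probability measure for locally uniform convergence, and it may depend on $n$ and $T$. The $c_i$ may be iid random effects, may share parameters, or may be dependent in any other way.

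### 2.2 Form of the Bayes factor

Put $M_i(t)=X_i(t)-x^i-\int_0^tb_i(s,X_i(s))ds$. With integrands evaluated at $(t,X_i(t))$, the likelihood ratio and the Bayes factor are
$$\Lambda(c)=\exp\sum_{i=1}^n\Big(\int_0^Tf_i\cdot dM_i-\frac12\int_0^T|f_i|^2dt\Big),\qquad I_{n,T}=\int\Lambda(c)\,\pi(dc).$$
The Kullback–Leibler rate of $c$ is
$$\mathcal K_{n,T}(c)=\frac1{2nT}\sum_{i=1}^nE_0\int_0^T|f_i(t,X_i(t))|^2dt .$$

## 3 Requisite assumptions and results

We write $\partial$ for differentiation in the state, so that $\partial b$ is the Jacobian matrix. Put $z(x)=1+|x|$. Fix $K,\lambda>0$ and $H\in(0,1]$.

**(H1)** The functions $b_i$ and $\partial b_i$ are continuous, and $|x^i|$, $|b_i(t,0)|$ and $|\partial b_i|$ are at most $K$. With $\beta_i(t)=\sup_{x,|v|=1}v\cdot\partial b_i(t,x)v$,
$$\int_s^t\beta_i(r)\,dr\le K-\lambda(t-s)\qquad(0\le s\le t).$$

**(H2)** Each $f_i$ is twice continuously differentiable in $x$, and $|f_i(t,0)|$, $|\partial f_i|$ and $|\partial^2f_i|$ are at most $K$. Moreover,
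$$|f_i(t,x)-f_i(s,x)|\le Kz(x)|t-s|^H .$$

**(H3)** The derivatives $\partial^2b_i$ and $\partial^3b_i$ are continuous and bounded by $K$.

We need (H3) only for sharpness. Let $\Theta_{n,T}(\delta)$ be the set of all $c$ that satisfy (H2) and have $\mathcal K_{n,T}(c)\ge\delta$. Throughout, $C$ and $\kappa$ denote positive constants that depend only on $d,K,\lambda,H$ and may change between occurrences.

**Remark.** In (1.1), let $\sigma$ be constant, and let the state functions be free of $t$ with two uniformly bounded derivatives and uniformly bounded values at $0$. Then (H2) holds whenever the covariate factors lie in a fixed Hölder ball, however many covariates they contain. For the true drift $\phi(t)(\beta_1-\beta_2x)$ with $\beta_2>0$, (H1) allows $\phi$ to change sign, provided its averages over long intervals are bounded below by a positive constant.

Call a functional $F$ of the $n$ paths *$\gamma$-Lipschitz* if
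$$|F(x)-F(y)|^2\le\gamma^2\sum_{i=1}^n\sum_{j=0}^{T-1}\sup_{j\le t\le j+1}|x_i(t)-y_i(t)|^2 .$$
The next two lemmas collect standard consequences of contraction. They are proved in Sections S-1 and S-2.

**Lemma 1.** *Assume (H1).*

*(i) For all $i$ and $j$, $E_0\sup_{j\le t\le j+1}z(X_i(t))^8\le C$.*

*(ii) If $F$ is $\gamma$-Lipschitz, then $E_0e^{s(F-E_0F)}\le e^{C\gamma^2s^2}$ for all real $s$. Also $\mathrm{Var}_0F\le C\gamma^2$ and $\mathrm{Var}_0(F^2)\le C\gamma^2E_0F^2$.*

Let $P_{t,s}$ be the transition operators of one of the equations (2.1), and put $[\varphi]_k=\sum_{j=1}^k\sup|\partial^j\varphi|$.

**Lemma 2.** *Assume (H1) and (H3). For bounded $\varphi$ and $r=s-t>0$,*
$$[P_{t,s}\varphi]_3\le Ce^{-\lambda r}\min\big\{[\varphi]_3,\ (1+r^{-1/2})[\varphi]_2\big\},\qquad[P_{t,t+1}\varphi]_1\le C\sup|\varphi| .$$

## 4 Detecting a false drift in an individual SDE

Consider one individual on an interval $[0,L]$, started at an arbitrary point $x$, and drop the index $i$. Under $P_c$ we have $dM=Y\,dt+dW$, where $Y_t=f(t,X(t))$.

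### 4.1 A key relation between the scores of the two models

For a Lipschitz function $g:[0,L]\to\mathbb R$ with $g(0)=g(L)=0$, define the random vectors
$$\zeta(g)=\int\dot g\,dM-\int g\,(\partial b)^\top dM,\qquad s(g)=\int\dot g\,dW-\int g\,(\partial c)^\top dW .$$
These are the scores of the two models for a shift of the path by $g$. The first can be computed from the data. Put
$$A_t=Y_t+\int_0^t(\partial b)^\top Y\,dr-\int_0^t(\partial f)^\top dW .\tag{4.1}$$
Integration by parts in time gives
$$a(g):=\zeta(g)-s(g)=\int_0^L\dot g(t)A_t\,dt .\tag{4.2}$$

**Lemma 3.** *Assume (H1) and (H2). Let $\Phi$ be a square-integrable Borel functional of the path with $\Phi(\cdot+gv)=\Phi(\cdot)$ for all $v\in\mathbb R^d$. Then $E_c[\Phi\,s(g)]=0$.*

The proof is in Section S-3. Each of $\zeta(g)$, $s(g)$ and $a(g)$ is a function of the path on the support of $g$. Suppose $g$ and $g'$ are supported on intervals with disjoint interiors. Two applications of Lemma 3 then give
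$$E_c\,\zeta(g)\cdot\zeta(g')=E_c\,a(g)\cdot a(g').\tag{4.3}$$
So quadratic forms in the increments of the unobserved process $A$ have unbiased estimators, apart from their terms near the diagonal.

### 4.2 The statistic

Let $L$ and $1/h\ge2$ be integers, and put $N=L/h$ and $I_k=[(k-1)h,kh]$. Define
$$g_k(t)=(1-|t/h-k|)_+,\qquad\tilde g_k(t)=\sqrt2\,\sin(2\pi t/h)\,1_{I_k}(t),\qquad w_{kl}=h\Big(\min(k,l)-\frac{kl}N\Big).$$
Put $\zeta_k=\zeta(g_k)$ and $B_k=\zeta(\tilde g_k)\big(\int\tilde g_k\,dX\big)^\top$. With the Frobenius inner product on matrices, let
$$\Psi_1=\sum_{\substack{1\le k,l<N\\|k-l|\ge2}}w_{kl}\,\zeta_k\cdot\zeta_l,\qquad\Psi_2=\frac1h\sum_{k=1}^{N-1}\langle B_k,B_{k+1}\rangle .$$
The first statistic measures the variation of $A$. The second measures the curl of $f$, and is needed only when $d\ge2$.

### 4.3 Main result for an individual SDE

**Lemma 4.** *Assume (H1) and (H2) with $1/2<H\le1$. There are constants $L,C_*,\kappa_0>0$, depending only on $d,K,\lambda,H$, such that $\Psi=\Psi_1+C_*\Psi_2$ satisfies, for all $x$ and $h$,*
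$$E_0\Psi=0,\qquad E_c\Psi^2\le Cz(x)^8h^{-3},\tag{4.4}$$
$$E_c\Psi\ge\kappa_0\,E_c\Big[\int_0^1|Y_t|^2dt-\frac12\int_{L-1}^L|Y_t|^2dt\Big]-Cz(x)^8h^{2H-1}.\tag{4.5}$$

The proof is in Section S-4. The competing drift need not be stable or close to the truth. When (4.5) is summed over shifted intervals, the negative integrals are absorbed by the positive ones. A signal of size $\delta$ then exceeds the bias when $h^{2H-1}$ is a small multiple of $\delta$. The squared signal divided by the variance is then of order $\delta^2h^3\asymp\delta^p$.

## 5 Illustration with a special case

Take $d=1$, $b(t,x)=-x$ and $f(t,x)=\psi(t)-\alpha x$. The competitor has a hidden covariate $\psi$ and stronger mean reversion. Then (4.1) becomes
$$A_t=\psi(t)-(1+\alpha)\int_0^t\psi\,dr+\alpha(2+\alpha)\int_0^tX\,dr-\alpha X(0).$$
The Wiener terms have cancelled, so $A$ is $H$-Hölder although $Y$ is as rough as a Wiener path when $\alpha\ne0$. This is why the diagonal terms omitted from $\Psi_1$ are small.

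The following heuristic calculation, which is not used in the proofs, explains why the power $p$ is sharp. Let $\psi$ be stationary Gaussian with spectral density $\varrho/(1+\omega^2)$, where white noise has density one. Let $(1+\alpha)^2=1+\varrho$. A typical drift from this prior has Kullback–Leibler rate of order $\varrho$. Yet the spectral density of $X$ under the mixture is
$$\frac{1+\varrho/(1+\omega^2)}{1+\varrho+\omega^2}=\frac1{1+\omega^2},$$
which is exactly the true one.

To make $\psi$ roughly $H$-Hölder, delete its frequencies above $1/h$, where $h^{2H-1}=\varrho$. Only these frequencies now distinguish the mixture from the truth. They contribute a divergence rate of order $\int_{1/h}^\infty(\varrho/\omega^2)^2d\omega\asymp\varrho^p$.

## 6 Convergence of the Bayes factor with respect to the number of individuals and time

### 6.1 The rate for every prior

**Theorem 5.** *Assume (H1), let $1/2<H\le1$, and put $p=(4H+1)/(2H-1)$. There are constants $C_0,C,\kappa$ such that the following holds whenever $0<\delta\le1$, $T\ge C_0/\delta$ and $n\ge1$.*

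*(i) There is an event $\mathcal A$, determined by the data, with*
$$P_0(\mathcal A^c)\le Ce^{-\kappa\delta^pnT}+e^{-(nT)^{1/4}},\qquad\sup_{c\in\Theta_{n,T}(\delta)}P_c(\mathcal A)\le Ce^{-\kappa\delta^pnT}.$$

*(ii) For every prior on $\Theta_{n,T}(\delta)$,*
$$P_0\big(I_{n,T}>e^{-\kappa\delta^pnT}\big)\le Ce^{-\kappa\delta^pnT}+e^{-(nT)^{1/4}},\qquad E_0\log I_{n,T}\le C-\kappa\delta^pnT .$$

*(iii) Fix $\delta$, and choose any prior on $\Theta_{n,T}(\delta)$ for each $(n,T)$. Almost surely, $(nT)^{-1}\log I_{n,T}\le-\kappa\delta^p$ for all but finitely many pairs $(n,T)$ with $T\ge C_0/\delta$.*

The proof is in Section S-5. Part (iii) covers a single SDE, and it allows $n$ and $T$ to grow together in any manner.

### 6.2 Sharpness at every smooth true drift

**Theorem 6.** *Assume (H1) and (H3). There are constants $\delta_0,C,\kappa$ such that, for all $n,T\ge1$, each of the following holds for some finitely supported prior on $\Theta_{n,T}(\delta)$.*

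*(a) If $1/2<H\le1$ and $0<\delta\le\delta_0$, then $E_0\log I_{n,T}\ge-C\delta^pnT-Ce^{-\kappa nT}$.*

*(b) If $0<H<1/2$ and $0<\delta\le\delta_0$, then $E_0\log I_{n,T}\ge-Ce^{-\kappa nT}$.*

*(c) If $0<H\le1$ and $0<\delta\le\delta_0/T$, then $I_{n,T}=1$ almost surely.*

The proof is in Section S-6. In case (b), Pinsker's inequality shows that $I_{n,T}\to1$ in $L^1(P_0)$ as $nT\to\infty$, although $\delta$ is fixed.

### 6.3 Consequences

The following corollaries are proved in Section S-7. Define the worst-case rate
$$\mathcal R_{n,T}(\delta)=\inf_\pi\Big\{-\frac1{nT}E_0\log I_{n,T}\Big\},$$
where $\pi$ ranges over all priors on $\Theta_{n,T}(\delta)$.

**Corollary 7.** *Assume (H1) and (H3), and let $1/2<H\le1$. For all sufficiently small $\delta>0$,*
$$\kappa\delta^p\le\liminf_{T\to\infty}\,\inf_n\mathcal R_{n,T}(\delta)\le\limsup_{T\to\infty}\,\sup_n\mathcal R_{n,T}(\delta)\le C\delta^p .$$

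**Corollary 8.** *Under the same assumptions, let $nT\to\infty$, let $\delta=\delta_{n,T}\in(0,1]$, and put*
$$\delta^*_{n,T}=(nT)^{-(2H-1)/(4H+1)}+T^{-1}.$$

*(i) If $\delta/\delta^*_{n,T}\to\infty$, there is a uniformly consistent test of $P_0$ against $\Theta_{n,T}(\delta)$. Also $I_{n,T}\to0$ in probability, uniformly over priors on this set.*

*(ii) If $\delta/\delta^*_{n,T}\to0$, there are priors on this set for which $I_{n,T}\to1$ in $L^1(P_0)$. For every test, the type I error plus the maximal type II error is then at least $1-o(1)$.*

Additional individuals therefore stop improving the separation once $n$ is of order $T^{p-1}$, which is $T^4$ for Lipschitz covariates.

Time-homogeneous $f$ satisfy the time condition in (H2) with $H=1$. They can thus be detected from one path at separation $T^{-1/5}$ in any dimension. The white noise rate for signals with two derivatives is $T^{-8/(8+d)}$, which is slower when $d>32$. We do not claim that $T^{-1/5}$ is optimal for this subclass.

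**Corollary 9.** *Assume (H1), and let $1/2<H\le1$. Let $T\to\infty$, $\epsilon\to0$ and $\epsilon nT\to\infty$. Let $\pi_1$ be a prior on drifts satisfying (H2), with $\pi_1(\mathcal K_{n,T}\le\epsilon)\ge e^{-\epsilon nT}$. Put $\delta=C'(\epsilon^{1/p}+T^{-1})$ for a large enough constant $C'$. Then the Bayes factor of any prior $\pi_2$ on $\Theta_{n,T}(\delta)$ against $\pi_1$ tends to zero in $P_0$-probability. So does the posterior probability of $\Theta_{n,T}(\delta)$ under $\pi_1$.*

## 7 Summary and discussion

Under (H1) and (H2) with $H>1/2$, a positive Kullback–Leibler rate is enough for exponential convergence of the Bayes factor. No sieve or $Q^*$ property is needed, and one individual suffices. Without such conditions the rate can fall from $\delta$ to order $\delta^p$, and under (H3) this loss occurs at every true drift.

The results concern the worst case. The priors of Theorem 6 depend on $n$ and $T$, and a regular finite-dimensional prior will usually attain the rate $\delta$. We have not treated $H=1/2$, and we have not found the sharp power for covariates smoother than Lipschitz, for which Theorem 5 gives $\delta^5$. The constants depend on $d$, although $p$ does not. Ergodic true drifts that are not contracting, general multivariate diffusion matrices, and discrete observations are also outside our results.

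---

# Supplementary Material

## S-1 Proof of Lemma 1

By (H1), $(x-y)\cdot(b(t,x)-b(t,y))\le\beta(t)|x-y|^2$.

(i) Let $dO=-O\,dt+dW$ with $O(0)=0$. Then $\frac d{dt}|X-O|\le\beta|X-O|+C(1+|O|)$. Hence
$$|X(t)-O(t)|\le C+C\int_0^te^{-\lambda(t-s)}(1+|O(s)|)\,ds,$$
and (i) follows from the moment bounds for $O$.

(ii) Adding a Cameron–Martin path $w$ to $W$ changes $X(t)$ by at most $e^K\int_0^te^{-\lambda(t-s)}|\dot w(s)|ds$. By Young's inequality, $F$ is therefore a $C\gamma$-Lipschitz function of $(W_1,\dots,W_n)$ in the Cameron–Martin norm. The assertions are now the Gaussian concentration and Poincaré inequalities (Ledoux, 2001). ∎

## S-2 Proof of Lemma 2

Let $X^x$ start from $x$ at time $t$. Along any path, the solution of
$$\frac d{ds}J_{t,s}=\partial b(s,X(s))J_{t,s},\qquad J_{t,t}=\mathrm{Id},\tag{S.1}$$
has operator norm at most $e^{K-\lambda(s-t)}$. This uses only (H1). The first derivative of $X^x(s)$ in $x$ is $J_{t,s}$. Variation of constants and (H3) bound the second and third derivatives by $Ce^{-\lambda r}$. This gives the estimate in terms of $[\varphi]_3$.

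For the smoothing estimates we use the Bismut–Elworthy–Li argument (Elworthy and Li, 1994). Let $r\le1$, and let $g$ decrease linearly from $1$ at $t$ to $0$ at $s$. The process $X^{x+v}-gv$ starts at $x$ and ends at $X^{x+v}(s)$. Its law has a Girsanov density with respect to that of $X^x$. The gradient of this density in $v$ at $v=0$ has $L^2$ norm at most $Cr^{-1/2}$.

Consequently, let $\varphi_1$ be bounded, and let the functional $\Phi$ and its derivative in the uniform norm be continuous and bounded by a constant. Then $x\mapsto E[\varphi_1(X^x(s))\Phi(X^x)]$ is continuously differentiable, with gradient at most $Cr^{-1/2}\sup|\varphi_1|$. Taking $\Phi=1$ gives the last assertion of the lemma.

Next,
$$\partial^2P_{t,s}\varphi=E\big[\partial^2\varphi(X^x(s))(J_{t,s},J_{t,s})+\partial\varphi(X^x(s))\,\partial^2X^x(s)\big].$$
Apply the preceding bound to the first term, and differentiate the second directly. This gives the estimate in terms of $[\varphi]_2$ for $r\le1$. For $r>1$, use $P_{t,s}=P_{t,s-1}P_{s-1,s}$. ∎

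## S-3 Proof of Lemma 3

Under $P_c$, the process $X-\epsilon gv$ solves the SDE with drift $c(t,\cdot+\epsilon gv)-\epsilon\dot gv$ and the same initial value. Its density with respect to $P_c$ is the stochastic exponential $\mathcal E_\epsilon$ of
$$\int\big(c(t,X+\epsilon gv)-c(t,X)-\epsilon\dot gv\big)\cdot dW .$$
The integrand divided by $\epsilon$ is bounded, and it converges pointwise as $\epsilon\to0$. Hence $(\mathcal E_\epsilon-1)/\epsilon\to-v\cdot s(g)$ in $L^2$. The invariance of $\Phi$ gives $E_c[\Phi(\mathcal E_\epsilon-1)]=0$, and the result follows. ∎

## S-4 Proof of Lemma 4

Fix an integer $L\ge3$ with $2e^{2K-2\lambda(L-2)}\le1/2$. Write $E=E_c$, $X_t=X(t)$ and $z=z(x)$. The notation $O(r)$ stands for a random quantity whose $L^q$ norm is at most $C_qr$ for each finite $q$. By linear growth, $X_t$ and $Y_t$ are $O(z)$ on $[0,L]$. For $\tau=t-s\in[0,1]$, the increments $X_t-X_s$ and $Y_t-Y_s$ are $O(z\tau^{1/2})$.

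**Step 1: regularity of $A$.** Write $\partial f_t=\partial f(t,X_t)$ and $\Omega_t=\partial f_t-\partial f_t^\top$. A difference quotient with step $\tau^{H/2}$, together with (H2), gives $|\partial f(t,y)-\partial f(s,y)|\le Cz(y)\tau^{H/2}$. Thus $\partial f_t-\partial f_s=O(z\tau^{H/2})$. By (4.1),
$$\begin{aligned}A_t-A_s-\Omega_s(W_t-W_s)={}&[f(t,X_t)-f(s,X_t)]+[f(s,X_t)-f(s,X_s)-\partial f_s(X_t-X_s)]\\&+\partial f_s\int_s^tc\,dr+\int_s^t(\partial b)^\top Y\,dr-\int_s^t(\partial f_r-\partial f_s)^\top dW_r .\end{aligned}$$
The five terms are $O(z\tau^H)$, $O(z^2\tau)$, $O(z\tau)$, $O(z\tau)$ and $O(z\tau^{(1+H)/2})$. Since $H\le1$,
$$A_t-A_s=\Omega_s(W_t-W_s)+O(z^2\tau^H).\tag{S.2}$$

**Step 2: $A$ controls $Y$.** With $J$ as in (S.1), Itô's formula in the variable $r$ gives
$$d\big[J_{t,r}^\top(Y_r-A_r)\big]=-J_{t,r}^\top(\partial b)^\top A_r\,dr+J_{t,r}^\top\partial f_r^\top dW_r .$$
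Hence, for $s>t$,
$$Y_t=E\Big[A_t+J_{t,s}^\top(Y_s-A_s)+\int_t^sJ_{t,r}^\top(\partial b)^\top A_r\,dr\ \Big|\ \mathcal F_t\Big].$$
Now $J_{t,s}^\top-\int_t^sJ_{t,r}^\top(\partial b)^\top dr=\mathrm{Id}$ along every path. So the expression inside the brackets does not change when $A$ is replaced by $\tilde A=A-L^{-1}\int_0^LA\,dr$. Make this replacement, square, and average over $t\in[0,1]$ and $s\in[L-1,L]$. By the choice of $L$,
$$E\int_0^1|Y|^2dt\le\frac12E\int_{L-1}^L|Y|^2dt+C\,E\int_0^L|\tilde A|^2dt.\tag{S.3}$$

**Step 3: the mean of $\Psi_1$.** For vectors $y_1,\dots,y_{N-1}$, put
$$Q(y)=\sum_{k,l}w_{kl}\,y_k\cdot y_l,\qquad D(y)=\sum_{|k-l|\le1}w_{kl}\,y_k\cdot y_l .$$
Then $\Psi_1=Q(\zeta)-D(\zeta)$ and $0\le w_{kl}\le L$. Let $S_l=\sum_{k<l}y_k$ for $1\le l\le N$, and let $\bar S$ be their average. Expanding the square shows that
$$Q(y)=h\sum_{l=1}^N|S_l-\bar S|^2.\tag{S.4}$$

Put $a_k=a(g_k)$. By (4.3), $E\Psi_1=EQ(a)-ED(a)$. By (4.2), $a_k=\bar A_k-\bar A_{k+1}$, where $\bar A_k$ is the average of $A$ over $I_k$. Therefore
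$$Q(a)=\int_0^L|\tilde A|^2dt-\sum_k\int_{I_k}|A-\bar A_k|^2dt .$$
By (S.2), the last sum has mean at most $Cz^4h$. Also by (S.2), $E|a_k|^2\le ChE|\Omega_{(k-1)h}|^2+Cz^4h^{2H}$. Put $\mathcal O=h\sum_{k=1}^{N-1}E|\Omega_{(k-1)h}|^2$, with the Frobenius norm. Since $h\le h^{2H-1}$,
$$E\Psi_1\ge E\int_0^L|\tilde A|^2dt-C_1\mathcal O-Cz^4h^{2H-1}.\tag{S.5}$$

**Step 4: the mean of $\Psi_2$.** Put $\tilde B_k=a(\tilde g_k)(\int\tilde g_kdX)^\top$. The vector $\int\tilde g_kdX$ is unchanged when $X$ is shifted by $\tilde g_kv$, because $\int\tilde g_k\,d\tilde g_k=0$. So Lemma 3 gives $E\langle B_k-\tilde B_k,B_{k+1}\rangle=0$ and $E\langle\tilde B_k,B_{k+1}-\tilde B_{k+1}\rangle=0$. Hence
$$E\langle B_k,B_{k+1}\rangle=E\langle\tilde B_k,\tilde B_{k+1}\rangle.\tag{S.6}$$

The vectors $Z_l=h^{-1/2}\int\tilde g_l\,dW$ are independent and standard normal, and $h^{-1/2}\int\tilde g_l\,dX=Z_l+O(zh^{1/2})$. Fix $k$ and write $\Omega=\Omega_{(k-1)h}$. For $l=k,k+1$, (4.2) and (S.2) give $a(\tilde g_l)=-h^{1/2}\Omega Z_l+O(z^2h^H)$. Thus
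$$\tilde B_l=-h\big(\Omega Z_lZ_l^\top+O(z^3h^{H-1/2})\big).$$
The variables $\Omega$, $Z_k$ and $Z_{k+1}$ are independent. It follows that
$$h^{-2}E\langle\tilde B_k,\tilde B_{k+1}\rangle\ge E|\Omega|^2-C(E|\Omega|^2)^{1/2}z^3h^{H-1/2}-Cz^6h^{2H-1}\ge\tfrac12E|\Omega|^2-Cz^6h^{2H-1}.$$
Summing over $k$,
$$E\Psi_2\ge\tfrac12\mathcal O-Cz^6h^{2H-1}.\tag{S.7}$$
With $C_*=2C_1$, the bounds (S.3), (S.5) and (S.7) prove (4.5). If $f=0$ then $A=0$, so (4.3) and (S.6) give $E_0\Psi=0$.

**Step 5: second moments.** The function $g=\sum_{k<l}g_k$ satisfies $|g|\le1$, $\int|\dot g|\le2$ and $\int\dot g^2\le2/h$. So $\zeta(g)=O(zh^{-1/2})$, and (S.4) gives $Q(\zeta)=O(z^2h^{-1})$.

Put $\omega_k=\int\dot g_k\,dW$, which is $O(h^{-1/2})$. Since $\int\dot g_k\,dt=0$,
$$\zeta_k-\omega_k=\int\dot g_kY\,dt-\int g_k(\partial b)^\top dM=O(zh^{1/2}).$$
Hence $D(\zeta)-D(\omega)=O(z^2h^{-1})$. Next, $E|\omega_k|^2=2d/h$ and $E\,\omega_k\cdot\omega_{k+1}=-d/h$, while $2w_{kk}-w_{k,k-1}-w_{k,k+1}=h$. Therefore $ED(\omega)=d(N-1)$. Each term of $D(\omega)$ is $O(h^{-1})$, and is independent of all but a bounded number of the others. So $\mathrm{Var}\,D(\omega)\le Ch^{-3}$. Altogether, $E\Psi_1^2\le Cz^4h^{-3}$.

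Finally, let $Z_k'=(2\pi)^{-1}h^{1/2}\int\dot{\tilde g}_k\,dW$. All the $Z_k$ and $Z_k'$ are independent and standard normal. As above, $B_k=2\pi Z'_kZ_k^\top+O(z^2h^{1/2})$. Hence
$$\Psi_2=\frac{4\pi^2}h\sum_{k<N}(Z_k'\cdot Z'_{k+1})(Z_k\cdot Z_{k+1})+O(z^4h^{-3/2}).$$
The summands are centred and uncorrelated. So $E\Psi_2^2\le Cz^8h^{-3}$, which completes (4.4). ∎

## S-5 Proof of Theorem 5

We take $C_0$ large. In particular $T\ge L$. Fix $c\in\Theta_{n,T}(\delta)$.

**Step 1: the discrepancy along the observed paths.** Define $F\ge0$ by $F^2=\sum_i\int_0^T|f_i(t,X_i(t))|^2dt$. It is $K$-Lipschitz, and $E_0F^2\ge2\delta nT$. Since $\delta nT\ge C_0$, Lemma 1 gives $E_0F\ge\sqrt{\delta nT}$. It then gives
$$P_0(F^2\le\delta nT/4)\le e^{-2\theta\delta nT}$$
for a constant $\theta\in(0,1/4]$. The variable $\Lambda(c)^2e^{-F^2}$ is a stochastic exponential, so its $P_0$-mean is at most one. By the Cauchy–Schwarz inequality,
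$$P_c(F^2\le\theta\delta nT)\le e^{\theta\delta nT/2}\,e^{-\theta\delta nT}=e^{-\theta\delta nT/2}.\tag{S.8}$$

**Step 2: a typical event.** Let $\mathcal T$ be the event on which
$$\sum_{i=1}^n\sum_{j=0}^{T-1}\sup_{[j,j+1]}z(X_i)^8\le C_2nT\qquad\text{and}\qquad K^2\sum_{i=1}^n\int_{T-L}^Tz(X_i)^2dt\le\frac{\theta\delta nT}4 .$$
The eighth root of the first sum is $1$-Lipschitz, with $P_0$-mean at most $C(nT)^{1/8}$. The square root of the second is $K$-Lipschitz, with mean at most $C\sqrt n$. For large $C_2$ and $C_0$, Lemma 1 gives
$$P_0(\mathcal T^c)\le e^{-(nT)^{1/4}}+e^{-\kappa\delta nT}.\tag{S.9}$$

**Step 3: exponential bounds from second moments.** From now on, $\sum$ runs over $1\le i\le n$ and $0\le j\le T-L$. Write $E_j$ for $P_c$-expectation given the paths up to time $j$. Let $U_{ij}$ be a function of $X_i$ on $[j,j+L]$, with $E_jU_{ij}^2\le Vz(X_i(j))^8$.

Following Catoni (2012), put $\vartheta(y)=\mathrm{sign}(y)\log(1+|y|+y^2/2)$. Then $e^{\pm\vartheta(y)}\le1\pm y+y^2/2$ and $|\vartheta(y)-y|\le y^2/2$. For $\epsilon>0$, define
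$$\hat S_\epsilon(U)=\mu^{-1}\sum\vartheta(\mu U_{ij}),\qquad\mu=\frac{\epsilon}{C_2V}.$$
For either sign, the variable
$$\exp\Big\{\pm\big(\vartheta(\mu U_{ij})-\mu E_jU_{ij}\big)-\tfrac12\mu^2E_jU_{ij}^2\Big\}$$
has conditional mean at most one. So the product of these variables over all $i$, and over $j$ in one residue class modulo $L$, has mean at most one. On $\mathcal T$ we have $\frac\mu2\sum E_jU_{ij}^2\le\epsilon nT/2$. Markov's inequality in each class gives
$$P_c\Big(\mathcal T\cap\Big\{\big|\hat S_\epsilon(U)-\sum E_jU_{ij}\big|>\epsilon nT\Big\}\Big)\le2L\exp\Big(-\frac{\epsilon^2nT}{2LC_2V}\Big).\tag{S.10}$$
The same argument applies under $P_0$.

**Step 4: the test.** First take
$$U_{ij}=\int_j^{j+1}|f_i|^2dt-\frac12\int_{j+L-1}^{j+L}|f_i|^2dt,$$
for which $V$ is a constant. On $\mathcal T\cap\{F^2>\theta\delta nT\}$,
$$\sum U_{ij}\ge\frac{F^2}2-\frac{\theta\delta nT}4\ge\frac{\theta\delta nT}4 .$$
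On $\mathcal T$ we also have $|\hat S_\epsilon(U)-\sum U_{ij}|\le\frac\mu2\sum U_{ij}^2\le C\epsilon nT$. Take $\epsilon$ to be a small multiple of $\delta$. Then (S.8) and (S.10) give
$$P_c\Big(\mathcal T\cap\Big\{\sum E_jU_{ij}<\theta\delta nT/8\Big\}\Big)\le Ce^{-\kappa\delta^2nT}.\tag{S.11}$$

Let $\Psi_{ij}$ be the statistic of Lemma 4 for individual $i$ on $[j,j+L]$. The assumptions on the drifts are invariant under time shifts. So, on $\mathcal T$, the Markov property and (4.5) give
$$\sum E_j\Psi_{ij}\ge\kappa_0\sum E_jU_{ij}-C_3h^{2H-1}nT .$$
Now set $\epsilon=\kappa_0\theta\delta/32$. Take the largest admissible $h$ with $C_3h^{2H-1}\le\epsilon$, so that $h\ge\kappa\delta^{1/(2H-1)}$. With $V=Ch^{-3}$ from (4.4), define
$$\mathcal A=\mathcal T\cap\{\hat S_\epsilon(\Psi)\le\epsilon nT\}.$$
This event does not depend on $c$. The exponent in (S.10) is now at least $\kappa\delta^2h^3nT$, which is at least a constant times $\delta^pnT$.

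Under $P_0$, every conditional mean of $\Psi_{ij}$ is zero. So (S.9) and (S.10) give the bound on $P_0(\mathcal A^c)$. Under $P_c$, we have $\sum E_j\Psi_{ij}\ge3\epsilon nT$ on $\mathcal T$ outside the event in (S.11). So (S.10) and (S.11) give the bound on $P_c(\mathcal A)$, since $\delta^2\ge\delta^p$. This proves (i).

**Step 5: the Bayes factor.** Let $P_\pi=\int P_c\,\pi(dc)$. Then $E_0[I_{n,T}1_{\mathcal A}]=P_\pi(\mathcal A)\le Ce^{-\kappa\delta^pnT}$. Markov's inequality gives the first bound in (ii), after halving $\kappa$.

The quantity $-E_0\log I_{n,T}$ is the Kullback–Leibler divergence between $P_0$ and $P_\pi$. Restricting it to the partition $\{\mathcal A,\mathcal A^c\}$ gives
$$E_0\log I_{n,T}\le\log2+P_0(\mathcal A)\log P_\pi(\mathcal A).$$
If $\delta^pnT$ exceeds a large constant, then $P_0(\mathcal A)\ge1/2$ and the second bound in (ii) follows. Otherwise it follows from $E_0\log I_{n,T}\le0$.

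For fixed $\delta$, the probabilities in (ii) are summable over all pairs $(n,T)$. The Borel–Cantelli lemma gives (iii). ∎

## S-6 Proof of Theorem 6

We work with one individual until Step 5. Write $\mathcal L_t=\frac12\Delta+b(t,\cdot)\cdot\nabla$. Choose a smooth, compactly supported $u_1$ with $|u_1|\le1$ and $u_1(x)=x_1/2$ on the unit ball. Put $u=u_1(\cdot/r_0)$. By Lemma 1(i), we can fix the constant $r_0$ so large that, for all $t$,
$$P_0(|X(t)|\le r_0)\ge\tfrac12,\qquad m(t):=E_0\,\partial_1u(X(t))\ge\frac1{4r_0}.\tag{S.12}$$

**Proof of (c).** For a small constant $\eta>0$, let $v_\pm(t,\cdot)=1\pm\eta P_{t,T}u$ and $f_\pm=\nabla\log v_\pm$. By Lemma 2, $f_\pm$ and its first two state derivatives are bounded by $C\eta$. The backward equation gives $|\partial_tf_\pm|\le C\eta z(x)$. So (H2) holds for small $\eta$.

By Itô's formula, the likelihood ratio of $b+f_\pm$ is $v_\pm(T,X(T))/v_\pm(0,x)$. With prior weights $v_\pm(0,x)/2$, the Bayes factor equals one.

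On the ball of radius $r_0$ we have $|f_\pm(T,\cdot)|\ge\eta/(4r_0)$. At least half of this persists during a time interval of fixed length. By (S.12), $E_0\int_0^T|f_\pm|^2dt\ge\kappa$. The product of these priors over the individuals proves (c).

**Proof of (a) and (b).** We fix a small constant $\eta\le1$ in Step 2. Let $\varrho\le\eta/4$ be small, let $1/h$ be an integer, and put $\epsilon=\sqrt{\varrho h}$. In case (a), take the smallest such $h$ with $h^{2H-1}\ge C_4\varrho$, where $C_4$ is large in terms of $\eta$. In case (b), $h$ is arbitrary and $\varrho$ is small in terms of $\eta$. In both cases $\epsilon\le\eta h^H$.

**Step 1: noisy measurements of the true path.** Let $X$ have law $P_0$, and let $\bar u_k$ be the average of $u(X(t))$ over the cell $I_k$. We generate $e_1,\dots,e_{T/h}\in\{-1,0,1\}$ in succession. Call cell $k$ *active* if
$$\epsilon\,|e_{k-l}+\dots+e_{k-1}|\le\eta(lh)^H$$
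for every $l\ge1$ such that cells $k-l,\dots,k$ lie in one interval $[j,j+1]$ with $j$ an integer. If the cell is inactive, put $e_k=0$. If it is active, use fresh randomness to choose $e_k=\pm1$ with probabilities
$$\frac{e^{\pm\epsilon\bar u_k}}{2\cosh(\epsilon\bar u_k)} .$$
Write $\mathbf P$ and $\mathbf E$ for the joint law and expectation. Given $X$, the measurements in different unit intervals are independent.

Put $\xi(t)=\epsilon e_k/h$ on $I_k$. Consider $l$ consecutive cells in a unit interval. The condition at the last active one shows that the sum of $\epsilon e_k$ over these cells has absolute value at most $\eta(lh)^H+\epsilon$. Within a cell, $|\xi|\le\eta h^{H-1}$. So every possible sequence $e$ satisfies
$$\Big|\int_s^t\xi\,dr\Big|\le C\eta|t-s|^H\qquad(|t-s|\le1).\tag{S.13}$$

We claim that
$$\mathbf P(\text{cell }k\text{ is active}\mid X)\ge\tfrac12.\tag{S.14}$$
Given $X$, each $e_k$ is a martingale difference plus a predictable term bounded by $\epsilon$. Consider the conditions with $2^r\le l<2^{r+1}$, and put $\tau=2^rh\le1$. The predictable terms contribute at most $2\varrho\tau\le\eta\tau^H/2$. A violation therefore forces a partial sum of the martingale parts of $\epsilon e_k$, in a fixed window of at most $2^{r+1}$ cells, to exceed $\eta\tau^H/4$ in absolute value. By the maximal Azuma–Hoeffding inequality, this has probability at most
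$$2\exp\big(-\eta^2\tau^{2H-1}/(64\varrho)\big).$$
In case (a), the exponents grow geometrically as $\tau$ increases from $h$. In case (b), they grow geometrically as $\tau$ decreases from $1$. Our choices make the sum over $r$ at most $1/2$ in both cases. This proves (S.14).

**Step 2: a drift for each measurement sequence.** Put $\ell(y)=\log\cosh(\epsilon y)$, and define
$$v_0=\frac{\ell(u)}h-\frac{\ell''(u)|\nabla u|^2}{12},\qquad v(t,\cdot)=|e_k|\,v_0\quad(t\in I_k).$$
Then $\sup|v_0|+[v_0]_2\le C\varrho$. For fixed $e$, we solve
$$\partial_tF+\mathcal L_tF+\tfrac12|\nabla F|^2+\xi u-v=0,\qquad F(T,\cdot)=0.\tag{S.15}$$

Let $\psi(t)=\int_t^Te^{t-s}\xi(s)ds$, so that $\dot\psi=\psi-\xi$. By (S.13) and integration by parts, the supremum and the $H$-Hölder constant of $\psi$ are at most $C\eta$. The function $F=\psi u+G$ solves (S.15) if
$$G(t,\cdot)=\int_t^TP_{t,s}\,q_G(s,\cdot)\,ds,\qquad q_G=\tfrac12|\nabla G+\psi\nabla u|^2+\psi\,(u+\mathcal L_su)-v .$$
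With $\|G\|=\sup_t[G(t,\cdot)]_3$, we have
$$[q_G]_2\le C\eta+C\|G\|^2,\qquad[q_G-q_{G'}]_2\le C(\eta+\|G\|+\|G'\|)\,\|G-G'\| .$$
The kernel $e^{-\lambda r}(1+r^{-1/2})$ in Lemma 2 is integrable on $(0,\infty)$. So, for small $\eta$, the contraction principle applied to $\nabla G$ gives a solution with $\|G\|\le C\eta$, uniformly in $T$ and $e$. The equation $\partial_tG=-\mathcal L_tG-q_G$ also gives $|\partial_t\nabla G|\le C\eta z(x)$.

It follows that $f_e=\nabla F=\psi\nabla u+\nabla G$ satisfies (H2) when $\eta$ is small enough. We now fix $\eta$. By Itô's formula and (S.15),
$$\Lambda(b+f_e)=\exp\Big(\int_0^T(\xi u-v)(t,X(t))\,dt-F(0,x)\Big).$$
Define
$$\Delta_k=\int_{I_k}v_0(X(t))\,dt-\ell(\bar u_k),\qquad\Gamma=\sum_k|e_k|\,\Delta_k .$$
Multiplying the conditional probabilities in Step 1 gives, for every possible $e$,
$$\mathbf P(e\mid X)\,\exp(-\Gamma)=\nu(e)\,\Lambda(b+f_e),\qquad\nu(e)=2^{-\sum_k|e_k|}\exp F(0,x).\tag{S.16}$$
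The weights $\nu(e)$ do not depend on the path. Taking expectations shows that their sum is $\mathbf E\exp(-\Gamma)$.

**Step 3: $\Gamma$ is nearly constant.** We show that
$$\log\mathbf E\exp\big(-(\Gamma-\mathbf E\Gamma)\big)\le C\varrho^2h^3T.\tag{S.17}$$
Since $u$ has compact support, $u(X)$ and $\nabla u(X)$ are Itô processes with bounded coefficients. Let $t_0$ be the left end of $I_k$. In this step $O(\cdot)$ refers to conditional $L^q$ norms given the past at $t_0$, and the bounds are uniform in $X(t_0)$. On $I_k$,
$$u(X(t))=u(X(t_0))+\nabla u(X(t_0))\cdot(W(t)-W(t_0))+O(h).$$
Expand $\ell$ about $\bar u_k$. The linear term integrates to zero, and $|\ell''|+|\ell'''|\le C\epsilon^2$. With $u$ and $\nabla u$ evaluated at $X(t_0)$, and $\bar W_k$ the average of $W$ over $I_k$, we get
$$\Delta_k=\frac{\ell''(u)}2\Big(\frac1h\int_{I_k}\big(\nabla u\cdot(W(t)-\bar W_k)\big)^2dt-\frac{h|\nabla u|^2}6\Big)+O(\epsilon^2h^{3/2}).$$
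The leading term is $O(\epsilon^2h)$ and has conditional mean zero. Also $|e_k|$ is known at time $t_0$. Let $\Gamma_j$ be the part of $\Gamma$ from $[j,j+1]$, which contains $1/h$ cells. Its conditional second moment at time $j$ is at most
$$C\big(h^{-1}\epsilon^4h^2+(h^{-1}\epsilon^2h^{3/2})^2\big)=2C\varrho^2h^3=:s_0^2 .$$
Moreover $|\Gamma_j|\le C\varrho\le1$ when $\varrho$ is small.

The measurement rule restarts at each integer. So the conditional mean of $\Gamma_j$ is a function $m_j(X(j))$, with $|m_j|\le s_0$. For $j\ge1$ put $\bar m_j=P_{j-1,j}m_j$, which has Lipschitz constant at most $Cs_0$ by Lemma 2. Then
$$\Gamma-\mathbf E\Gamma=\sum_{j\ge0}\big(\Gamma_j-m_j(X(j))\big)+\sum_{j\ge1}\big(m_j(X(j))-\bar m_j(X(j-1))\big)+\sum_{j\ge1}\big(\bar m_j(X(j-1))-E_0\bar m_j(X(j-1))\big).$$
The first two sums are martingales, with increments bounded by a constant and conditional variances at most $s_0^2$. The third is a centred $Cs_0\sqrt T$-Lipschitz functional, so Lemma 1 applies to it. Thus each of the three sums $S$ satisfies $\mathbf E\exp(-3S)\le\exp(Cs_0^2T)$. Hölder's inequality gives (S.17).

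**Step 4: most of the drifts are far from the truth.** Fix $e$, and write $f=f_e$. Differentiating (S.15) in the state gives
$$\partial_tf+\mathcal L_tf=-(\partial b+\partial f)^\top f-\xi\nabla u+\nabla v .$$
Let $\chi(t)=(t-j)(j+1-t)$. Apply Itô's formula to $\chi(t)f(t,X(t))$ on $[j,j+1]$ under $P_0$, with $e$ held fixed, and take the expectation of the first coordinate. With $m$ as in (S.12), this gives
$$S_j(e)^2\le C\,E_0\int_j^{j+1}|f_e(t,X(t))|^2dt+C\varrho^2,\qquad S_j(e):=\int_j^{j+1}\chi\,m\,\xi\,dt.\tag{S.18}$$

Now let $e$ be random, and condition on the path that generated it. We have $S_j=\epsilon\sum_k\chi_ke_k$, where $\chi_k$ is the average of $\chi m$ over $I_k$. By (S.12), $0\le\chi_k\le C$ and $\sum_k\chi_k^2\ge\kappa/h$. The predictable part of $S_j$ is at most $C\varrho$ in absolute value. An active $e_k$ has conditional variance at least $1/3$. So, for small $\varrho$, (S.14) and Azuma's inequality give
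$$\mathbf E[S_j^2\mid X]\ge\kappa\varrho,\qquad\mathbf E[S_j^4\mid X]\le C\varrho^2.\tag{S.19}$$

**Step 5: the prior.** Carry out the construction independently for the $n$ individuals. Now $e$ denotes all the measurements, $\Gamma$ is the sum of the individual terms, and $\nu$ is the product of the weights. Then (S.16) still holds, (S.17) holds with $nT$ in place of $T$, and $|\Gamma|\le nT$.

Given the paths, the $nT$ variables $S_{ij}^2/\varrho$ are independent and non-negative. Use (S.19) and the inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ in Chernoff's bound. For a small constant $\kappa_1$, the set $\mathcal E=\{e:\sum_{i,j}S_{ij}^2\ge\kappa_1\varrho nT\}$ then satisfies
$$\mathbf P(\mathcal E^c\mid X)\le e^{-\kappa nT}\quad\text{for all paths }X .$$
By (S.18), for small $\varrho$, every $e\in\mathcal E$ has $\mathcal K_{n,T}(b+f_e)\ge\kappa_2\varrho$. Take $\varrho=\delta/\kappa_2$, which is small enough if $\delta_0$ is.

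Let $\pi$ give $b+f_e$ a weight proportional to $\nu(e)1_{\mathcal E}(e)$. This prior is supported on $\Theta_{n,T}(\delta)$. By (S.16),
$$I_{n,T}\ge\frac{\mathbf E[\exp(-\Gamma)1_{\mathcal E}\mid X]}{\mathbf E\exp(-\Gamma)} .$$
Jensen's inequality gives
$$\log I_{n,T}\ge\log\mathbf P(\mathcal E\mid X)-\mathbf E[\Gamma\mid X,\mathcal E]-\log\mathbf E\exp(-\Gamma).$$
The first term is at least $-Ce^{-\kappa nT}$. The conditional mean $\mathbf E[\Gamma\mid X,\mathcal E]$ differs from $\mathbf E[\Gamma\mid X]$ by at most $2nTe^{-\kappa nT}$. Taking expectations and using (S.17), we obtain, with a smaller $\kappa$,
$$E_0\log I_{n,T}\ge-C\varrho^2h^3nT-Ce^{-\kappa nT}.$$
In case (a), $h\le C\varrho^{1/(2H-1)}$, so $\varrho^2h^3\le C\delta^p$. In case (b), choose $h$ so small that $h^3nT\le e^{-nT}$. ∎

## S-7 Proofs of Corollaries 7, 8 and 9

Corollary 7 follows by dividing the bounds of Theorem 5(ii) and Theorem 6(a) by $nT$.

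In Corollary 8(i), both $\delta T$ and $\delta^pnT$ tend to infinity, so Theorem 5 applies. For part (ii), use Theorem 6(c) when $T^{-1}$ is the larger term of $\delta^*_{n,T}$, and Theorem 6(a) otherwise. In both cases $E_0\log I_{n,T}\to0$. By Pinsker's inequality, $E_0|I_{n,T}-1|\to0$. So the total variation distance between $P_0$ and $P_\pi$ tends to zero, which gives the assertion about tests.

For Corollary 9, let $F$ be as in Step 1 of Section S-5. Under $P_0$, $\log\Lambda(c)$ is a martingale term with variance $E_0F^2$, minus $F^2/2$. By Lemma 1, its variance is at most $CnT\mathcal K_{n,T}(c)$.

Let $\bar\pi$ be $\pi_1$ conditioned on $\{\mathcal K_{n,T}\le\epsilon\}$. By Jensen's inequality,
$$\log\int\Lambda\,d\pi_1\ge-\epsilon nT+\int\log\Lambda\,d\bar\pi .$$
The last integral has mean at least $-\epsilon nT$ and variance at most $C\epsilon nT$. So $\int\Lambda\,d\pi_1\ge e^{-3\epsilon nT}$ with probability tending to one. For large $C'$, Theorem 5 gives $\int\Lambda\,d\pi_2\le e^{-4\epsilon nT}$ with probability tending to one. This proves the assertion about the Bayes factor.

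If $\pi_1(\Theta_{n,T}(\delta))=0$, the assertion about the posterior is trivial. Otherwise, take $\pi_2$ to be $\pi_1$ conditioned on this set. ∎
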